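# The limits of margin functions in risk-averse asset allocation with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multi-stage asset allocation under a nested mean-CVaR risk measure, with a proportional fee $f$ on the amounts traded. The upper bound estimator of Kozmík and Morton needs a margin function, which discards scenarios that cannot lie in the tail of the recourse value. We ask how much an efficient margin function can discard. We propose a margin that keeps a scenario only if it lies in the tail for some prices within the bid-ask spread. It is never wider than their wealth-based margin, and it takes polynomial time when the number of scenarios per stage is fixed. Ties aside, no efficient rule can be guaranteed to discard more, even after unlimited offline computation, unless PSPACE ⊆ P/poly. Under the same hypothesis, the finest ratio of recourse values that an efficient margin can always resolve is exactly $((1+f)/(1-f))^2$. Without any such hypothesis, exponentially many cuts can be needed to improve on the worst-case accuracy of a single cut. The negative results use many assets and finite return distributions that vary by stage.

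**Keywords** Multi-stage stochastic programming · Risk-averse optimization · Transaction costs · Computational complexity

**Mathematics Subject Classification** 90C15 · 91G10 · 68Q17

## 1 Introduction

We examine the information needed to bound a multi-stage stochastic program under nested conditional value at risk (CVaR). Stochastic dual dynamic programming (SDDP) supplies lower bounds for such programs. Upper bounds are harder to obtain, because the weight of a scenario depends on whether its unknown recourse value lies in the tail [16].

Three approaches to this difficulty are relevant here. First, inner approximations give deterministic bounds, at a cost that grows quickly with the state dimension [14]. Second, the current cuts can be used to reweight the scenarios [5, 13] or, in a control formulation, to form a statistical bound [6]. Third, Kozmík and Morton [10] use knowledge of the application. Their tightest estimator needs an *approximation function* that identifies the tail exactly. Their more general estimator needs only a *margin function* that rules some scenarios out of it. In asset allocation without fees, current wealth identifies the tail. With a fee $f$, they rule out a scenario when its wealth exceeds the tail quantile of wealth by the factor $(1+f)/(1-f)$.

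That margin ignores everything we know about future returns, so one expects a better one to exist. Our aim is to determine how much better it can be. There is an improvement, but it too ignores future returns (Proposition 1). Apart from ties, every scenario it leaves undecided can be made PSPACE-hard to classify, while the returns at the current stage and the holdings in each asset class stay fixed (Proposition 3 and Corollary 1). This gives an exact threshold for the resolution of efficient margins (Corollary 2). The same construction gives an unconditional lower bound on the number of cuts (Proposition 4). The negative results hold for every fixed positive fee and level of risk aversion. They use stage-dependent finite distributions and a growing number of assets.

Dyer and Stougie [2] study the complexity of general stochastic programs and obtain PSPACE-hardness when probabilities depend on decisions; see also the correction in [8]. Iteration bounds for SDDP are exponential in the state dimension [11, 12, 17], and Zhang and Sun [17] give lower bounds of this kind for general convex problems. These results do not concern tail classification or this particular model, and they do not locate a threshold of approximability.

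We borrow several tools. Prices within the spread are the shadow prices of Jouini and Kallal [9]. Ranking a point by a cone of linear functions is the idea behind the cone quantiles of Hamel and Kostner [7]. The worst-case measures in our construction are sources of the type introduced by Santha and Vazirani [15]. Our source of hardness is a theorem of Condon et al. [1], and we make their tests quadratic by the device of Freedman and Drineas [4]. Using one structure for all inputs of a given length, so that preprocessing cannot help, is in the spirit of Feige and Jozeph [3].

Section 2 states the model, and Sect. 3 gives the improved margin. Section 4 builds markets whose value functions encode games against chance. Section 5 derives the negative results, and Sect. 6 concludes.

## 2 Risk-averse asset allocation model

We fix rational numbers $f\in(0,1)$, $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and put
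$$\kappa=\frac{1-f}{1+f}.$$
We also fix $D$ such that $k=\alpha D$ and $D-k$ are even integers; for $\alpha=0.05$ we may take $D=40$. A *market* has $n$ assets and $T$ stages. For $t=2,\dots,T$, the gross return $p_t$ takes $D$ equally likely positive rational values $p_t^1,\dots,p_t^D\in\mathbb R^n$, not necessarily distinct. Returns are stage-wise independent.

We work with rewards. For the risk measure $\rho=(1-\lambda)\mathbf E+\lambda\,\mathrm{CVaR}_\alpha$, let
$$\mathcal R[X]=-\rho[-X]=\min_{q\in\mathcal P}\sum_{i=1}^Dq_iX_i,$$
where $\mathcal P$ is the set of probability vectors with $(1-\lambda)/D\le q_i\le(1-\lambda)/D+\lambda/k$. The minimum places the extra mass $\lambda$ on the $k$ smallest values.

Holdings $y\ge0$ can be traded into $x\ge0$ if
$$\mathbf 1^\top(x-y)+f\|x-y\|_1\le0. \tag{1}$$
With $V_{T+1}=0$ and $\circ$ denoting the component-wise product, the value of holdings $y$ is
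$$V_t(y)=\max_{x\ge0}\left\{\mathbf 1^\top x+\mathcal R\left[V_{t+1}(p_{t+1}\circ x)\right]:\ (1)\text{ holds}\right\}. \tag{2}$$
The recourse value is $Q_t=-V_t(p_t\circ x_{t-1})$. We write $H_t(y)$ for the value of buy-and-hold, the policy that always takes $x=y$.

Constraint (1) charges the fee on the amounts bought and sold, as described in words in [10, Sect. 6]. The linear program displayed there charges it on $x_t-x_{t-1}$ instead. In that variant the current return enters only through wealth, so wealth already orders the scenarios. We study (1) throughout.

Given $x_{t-1}$, let $y^i=p_t^i\circ x_{t-1}$, and let $V^{(k)}$ be the $k$th smallest of the values $V_t(y^i)$. Thus $\mathrm{VaR}_\alpha[Q_t]=-V^{(k)}$. Scenario $j$ is *in the tail* if $V_t(y^j)\le V^{(k)}$. Equivalently, at least $D-k$ other scenarios have value at least $V_t(y^j)$.

A *margin rule* takes a market, a stage and a decision $x_{t-1}$, and discards some scenarios. In the notation of [10], these are the scenarios with $h_t<m_t$. The rule is *valid* if it never discards a tail scenario, which is Assumption 2 of [10]. A valid rule has *resolution* $\theta\ge1$ if it discards every $j$ with $V_t(y^j)>\theta V^{(k)}$. An approximation function satisfying Assumption 1 of [10] gives resolution one.

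We call $c>0$ a *price vector* if $\min_a c_a\ge\kappa\max_a c_a$. Up to scale, the price vectors are the points of $[\kappa,1]^n$. We need two standard facts about them.

**Lemma 1** *(a) If $c$ is a price vector and (1) holds, then $c^\top x\le c^\top y$.*

*(b) For each $t\le T$ and $y'\ge0$, there is a price vector $c$ with $V_t(y')=c^\top y'$ and $V_t(y)\le c^\top y$ for all $y\ge0$.*

*Proof* For (a), let $\tau=\max_a c_a/(1+f)$. Then $|c_a-\tau|\le f\tau$ for all $a$, so $c^\top(x-y)$ is at most $\tau$ times the left side of (1).

For (b), the objective $J(x)$ in (2) is concave, piecewise linear and positively homogeneous. Rewrite (1) as $x=y+x^+-x^-$, with $x^\pm\ge0$ and $(1+f)\mathbf 1^\top x^+\le(1-f)\mathbf 1^\top x^-$. By linear programming duality, $V_t(y)$ is the minimum of $c^\top y$ over $c$ and $\tau\ge0$ such that
$$c^\top x\ge J(x)\ \text{ for all }x\ge0,\qquad (1-f)\tau\le c_a\le(1+f)\tau\ \text{ for all }a.$$
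These constraints do not involve $y$, and they force $c\ge\mathbf 1$. A minimizer for $y'$ has the stated properties. □

## 3 Improved margin function

The *wealth margin* of [10] discards $j$ when at least $k$ indices $i$ satisfy
$$\mathbf 1^\top(y^j-y^i)>f\,\mathbf 1^\top(y^j+y^i). \tag{3}$$
This allows for selling one portfolio entirely and buying the other. But only their difference has to be traded, which suggests replacing (3) by
$$\mathbf 1^\top(y^j-y^i)>f\,\|y^j-y^i\|_1. \tag{4}$$

*Example 1* Let $f=0.003$ and $x_{t-1}=(0.5,0.5)$, with returns $(0.95,0.93)$ in scenario $i$ and $(0.93,0.952)$ in scenario $j$. The difference in wealth is $0.001$. The right side of (3) is about $0.0056$, while that of (4) is $0.000063$. Only (4) orders the two scenarios.

Concavity lets us go further, by using one price vector for all the comparisons. The *price margin* keeps scenario $j$ exactly when
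$$\text{some }c\in[\kappa,1]^n\text{ satisfies }c^\top y^i\ge c^\top y^j\text{ for at least }D-k\text{ indices }i\ne j. \tag{5}$$
This can be decided with $\binom{D-1}{k-1}$ linear feasibility problems, and hence in polynomial time for fixed $D$. The rule based on (4) takes $O(nD^2)$ operations for any $D$.

**Proposition 1** *The price margin is valid. It discards every scenario discarded by the rule based on (4), which in turn discards every scenario discarded by the wealth margin. All three rules have resolution $\kappa^{-2}$.*

*Proof* Suppose $j$ is in the tail, and apply Lemma 1(b) at $y^j$. For at least $D-k$ other indices $i$,
$$c^\top y^i\ge V_t(y^i)\ge V_t(y^j)=c^\top y^j.$$
Rescaling $c$ gives (5), so the price margin is valid.

Inequality (3) implies (4). By the estimate in the proof of Lemma 1(a), (4) implies $c^\top y^j>c^\top y^i$ for every price vector. If this holds for $k$ indices, then (5) fails.

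Finally, suppose $V_t(y^j)>\kappa^{-2}V_t(y^i)$. Lemma 1(b) at $y^i$ gives
$$\kappa^{-2}<\frac{c^\top y^j}{c^\top y^i}\le\frac{\mathbf 1^\top y^j}{\kappa\,\mathbf 1^\top y^i},$$
which yields (3). Applying this to the $k$ scenarios of least value proves the last claim. □

The recursion that defines the estimator $U^m$ in [10, Eq. (27)] is nondecreasing in its indicators and in the next-stage estimate. For the same policy and VaR levels, the price margin therefore gives a bound that is no larger on any sample path. The bound remains valid by [10, Proposition 3]. The rest of the article shows why we cannot go further in general.

## 4 Markets that encode games

### 4.1 Games and tests

A *game* has variables $z_1,\dots,z_N\in\{\pm1\}$, which are set in order. Each is labeled *random* or *chosen*. A random variable is a fair coin, independent of the past. A chosen variable is set by a player who sees the past and may randomize.

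A *test* $\varphi$ of arity $d$ consists of indices $i_1,\dots,i_d$ and a set $A_\varphi\subseteq\{\pm1\}^d$. It accepts if $(z_{i_1},\dots,z_{i_d})\in A_\varphi$. Let $\mathcal F$ be a list of tests, with repetitions allowed. Let $\Pi\subseteq[0,1]^{\mathcal F}$ be the set of vectors of acceptance probabilities that the player can achieve. This set is compact and convex.

We will associate a portfolio $u_\varphi$ of unit wealth with each test, so that the value of $y=\sum_\varphi y_\varphi u_\varphi$ is nearly proportional to
$$\Psi(y)=\min_{\pi\in\Pi}\sum_{\varphi\in\mathcal F}y_\varphi\,\kappa^{\pi_\varphi}. \tag{6}$$
The minimization in $\mathcal R$ will act as the player.

### 4.2 Two kinds of stages

In the stages below, each scenario carries a sign $s\in\{\pm1\}$ and a factor $b$ that multiplies the return of every asset.

In a *steered stage*, $b=1$ and each sign occurs in $D/2$ scenarios. As $q$ ranges over $\mathcal P$, the mean of $s$ ranges over $[-\delta,\delta]$, where $\delta=\lambda\min\{1,(1-\alpha)/\alpha\}>0$.

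In a *coin stage*, $k$ scenarios have $b=1/(2\beta)$ and the others have $b=1/\beta$, where $\beta=1-(\lambda+(1-\lambda)\alpha)/2$. Within each group, half the scenarios have each sign.

A law of the signs is *admissible* if, given the earlier signs, each coin sign is fair and each steered sign has mean in $[-\delta,\delta]$.

**Lemma 2** *Consider a sequence of steered and coin stages.*

*(a) For every admissible law $\mu$, we can choose weights from $\mathcal P$ at each node so that the signs have law $\mu$ and the factors $b_t$ have mean one and are independent of each other and of the signs.*

*(b) Suppose $\Phi(s)>0$ changes by a factor of at most two when one sign is flipped. Then the nested $\mathcal R$-value of $\Phi(s)\prod_tb_t$ is the minimum of $\mathbf E_\mu\Phi$ over admissible $\mu$.*

*Proof* For (a), at a steered stage choose weights with the required conditional mean. At a coin stage put the extra mass $\lambda$ on the $k$ scenarios with the smaller factor. The sign is then fair and independent of $b$, and $\mathbf Eb=1$.

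For (b), let $\Phi_t(s_1,\dots,s_t)$ be the least expectation of $\Phi$ over admissible continuations. It inherits the factor-two property. We show by backward induction that the nested value after $t$ stages is $\Phi_t\,b_1\cdots b_t$. At a steered stage, $\mathcal R$ minimizes over the means in $[-\delta,\delta]$, as required. At a coin stage, the factor-two property makes the $k$ scenarios with the smaller factor the least valuable. The weights from (a) are therefore minimizing, and they average the two values of $\Phi_t$ equally. □

### 4.3 One round

Add a random variable $z_0$ at the start of the game. At the end, add a chosen variable $w_{\varphi,a}$ for each $\varphi\in\mathcal F$ and $a\in A_\varphi$. Writing $z$ for the whole extended list of variables, define
$$P_\varphi(z)=\sum_{a\in A_\varphi}\frac{z_0+w_{\varphi,a}}2\Big((d-1)z_0-\sum_{l=1}^da_lz_{i_l}\Big).$$
This is a quadratic form whose only square is $z_0^2$. Its coefficients have absolute sum at most $2d\,2^d$.

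Suppose all variables are $\pm1$ and $z_0=1$. The second factor is $-1$ if pattern $a$ occurs, and at least $1$ otherwise. The first factor is $0$ or $1$. Since $P_\varphi(z)=P_\varphi(z_0z)$, for either value of $z_0$ we obtain
$$P_\varphi(z)\ge-\mathbf I[\varphi\text{ accepts }z_0z]. \tag{7}$$
Equality holds if $z_0w_{\varphi,a}=1$ exactly when pattern $a$ occurs in $z_0z$.

A *round* passes through the variables in order. It uses one coin stage for each random variable and $B$ steered stages for each chosen variable. For a random variable, let $\hat z_j$ be its sign. For a chosen variable, let $\hat z_j$ be the sum of its signs divided by $\delta B$. Given $\zeta\in(0,1)$, we take $B\ge(6d\,2^d/(\delta\zeta))^2$.

**Lemma 3** *(a) For every $\pi\in\Pi$, some admissible law for a round has all signs of mean zero and satisfies $\mathbf EP_\varphi(\hat z)=-\pi_\varphi$ for all $\varphi$.*

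*(b) For every admissible law for a round, some $\pi\in\Pi$ satisfies $\mathbf EP_\varphi(\hat z)\ge-\pi_\varphi-\zeta$ for all $\varphi$.*

*Proof* For (a), play a strategy that achieves $\pi$, set $z_0=1$, and set the variables $w_{\varphi,a}$ to give equality in (7). Multiply the whole vector by an independent fair sign and call the result $z$. Each coordinate of $z$ has mean zero. Use the random variables of $z$ as the coin signs. Given $z$, draw the steered signs of variable $j$ independently with mean $\delta z_j$. This law is admissible, its signs have mean zero, and $\mathbf EP_\varphi(\hat z)=\mathbf EP_\varphi(z)=-\pi_\varphi$.

For (b), define $\bar z_j$ for a chosen variable by replacing each sign in $\hat z_j$ with its conditional mean given all earlier signs. For a random variable, put $\bar z_j=\hat z_j$. Then $|\bar z_j|\le1$. Orthogonality of martingale differences gives
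$$\mathbf E(\hat z_j-\bar z_j)^2\le1/(\delta^2B)\le1.$$
By the Cauchy–Schwarz inequality, $|\mathbf E\hat z_i\hat z_j-\mathbf E\bar z_i\bar z_j|\le3/(\delta\sqrt B)$. Hence $\mathbf EP_\varphi(\hat z)\ge\mathbf EP_\varphi(\bar z)-\zeta$.

Now round each $\bar z_j$ to $z_j\in\{\pm1\}$ with mean $\bar z_j$, using fresh independent randomness. The only square in $P_\varphi$ is $z_0^2=1$, so $\mathbf EP_\varphi(z)=\mathbf EP_\varphi(\bar z)$. Each $z_j$ depends only on its own rounding and the signs up to its last stage. The random coordinates of $(z_0z_1,\dots,z_0z_N)$ are therefore fair given the earlier coordinates, and this vector has the law of a play under some randomized strategy. Let $\pi$ be its vector of acceptance probabilities and apply (7). □

### 4.4 The market

Expanding in the signs, and padding with zero terms, write
$$P_\varphi(\hat z)=\frac1K\sum_{l=1}^Kg_{\varphi,l}(s). \tag{8}$$
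Each $g_{\varphi,l}$ has the form $\sigma s_is_j$ for two stages $i,j$ of the round. Both $K$ and a bound on $|\sigma|$ depend only on $d$, $B$ and $\delta$. We read the index $l$ modulo $K$.

For a small rational $\eta>0$, let
$$R=\left\lfloor(1-\zeta)\,\eta^{-2}\log(1/\kappa)\right\rfloor.$$
Stages $3,\dots,T_0$ of the market consist of $R$ rounds. They are followed by $\ell$ stages in which every asset doubles, where $\ell$ is the least integer with $\Gamma:=2^{\ell+1}-1\ge T_0/\eta$. A unit of wealth held at stage $T_0$ thus earns total reward $\Gamma$ from that stage on.

There is one asset for each triple $(\varphi,l,e)$ with $\varphi\in\mathcal F$, $l\in\{1,\dots,K\}$ and $e\in\{\pm1\}^R$. In round $r$, this asset uses the term $g_{\varphi,l+r}=\sigma s_is_j$. Its return at each stage of the round is the common factor $b$, multiplied by $1+e_r\eta s_i$ at stage $i$ and by $1+e_r\eta\sigma s_j$ at stage $j$. Both multipliers apply if $i=j$. The portfolio $u_\varphi$ spreads one unit of wealth equally over the assets $(\varphi,l,e)$.

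Averaging over $e$ cancels the terms of first order in $\eta$. Cycling through $l$ gives all the assets of one test nearly the same expected return, so the investor gains little by selecting among them.

**Proposition 2** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. For suitable constants $\zeta$ and $\eta$, the construction takes time polynomial in $N+|\mathcal F|$, and its returns after stage 2 lie in $[1/3,3]$. Every $y=\sum_\varphi y_\varphi u_\varphi$ with all $y_\varphi\ge0$ satisfies*
$$(1-\varepsilon)\Gamma\,\Psi(y)\le H_2(y)\le V_2(y)\le(1+\varepsilon)\Gamma\,\Psi(y).$$

*Proof* We fix $\zeta$ first and then take $\eta$ small. Constants in $O(\cdot)$ may depend on $f,\lambda,\alpha,d,\zeta$, but not on $\eta$, $N$ or $\mathcal F$. Once $\eta$ is fixed, there are $K2^R|\mathcal F|$ assets, and the number of stages is linear in $N+|\mathcal F|$. The bound on returns follows from $b\in[1/2,2]$. The inequality $H_2\le V_2$ is immediate.

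*Lower bound.* Under buy-and-hold, wealth at stage $T_0$ is $\Phi\prod_tb_t$, where $\Phi=\sum_\varphi y_\varphi\Phi_\varphi$. With $s^r$ denoting the signs of round $r$, averaging over $e$ gives
$$\Phi_\varphi=\frac1K\sum_{l=1}^K\prod_{r=1}^R\left(1+\eta^2g_{\varphi,l+r}(s^r)\right).$$
Flipping one sign changes $\Phi$ by a factor $1+O(\eta^2)$. Dropping the rewards before $T_0$ and using Lemma 2(b), we get $H_2(y)\ge\Gamma\min_\mu\mathbf E_\mu\Phi$.

The inequality of arithmetic and geometric means, Eq. (8) and the estimate $R\eta^4=O(\eta^2)$ give
$$\log\Phi_\varphi\ge\eta^2\sum_{r=1}^RP_\varphi(\hat z^r)-O(\eta^2).$$
Fix an admissible $\mu$. Its marginal on each round is admissible, so Lemma 3(b) supplies one vector in $\Pi$ per round. Their average $\bar\pi$ lies in $\Pi$. By Jensen's inequality and $R\eta^2\le\log(1/\kappa)$,
$$\mathbf E_\mu\Phi_\varphi\ge(1-O(\eta^2))\,\kappa^{\bar\pi_\varphi+\zeta}.$$
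Therefore
$$H_2(y)\ge(1-O(\eta^2))\,\kappa^\zeta\,\Gamma\,\Psi(y). \tag{9}$$

*Upper bound.* Let $\pi$ attain the minimum in (6). Use the law of Lemma 3(a) independently in every round, and realize it as in Lemma 2(a). Let $\mathbf E$ denote expectation under the resulting measure. Its weights lie in $\mathcal P$, so the nested value of any policy is at most its expected total reward.

For $2\le t\le T_0$, let $c_t$ be the vector of conditional expectations, at stage $t$, of each asset's return over stages $t+1,\dots,T_0$. Then
$$c_{T_0}=\mathbf 1,\qquad \mathbf E\left[c_{t+1}\circ p_{t+1}\mid\text{history up to }t\right]=c_t. \tag{10}$$
Consider asset $(\varphi,l,e)$ when $R'$ complete rounds remain. An unfinished round contributes a factor $1+O(\eta)$. Because all signs have mean zero, a complete round $r$ contributes $1+\eta^2\mathbf Eg_{\varphi,l+r}$. By (8), the numbers $\mathbf Eg_{\varphi,l+r}$ sum to $-K\pi_\varphi$ over any $K$ consecutive rounds. Hence
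$$c_t(\varphi,l,e)=\exp\left(-\eta^2R'\pi_\varphi+O(\eta)\right). \tag{11}$$

Since $0\le\eta^2R'\pi_\varphi\le(1-\zeta)\log(1/\kappa)$, for small $\eta$ every $c_t$ is a price vector with components at least $\kappa/2$. Lemma 1(a) and (10) now show that $\mathbf E\,c_t^\top x_t\le c_2^\top y$ under every policy. Each stage before $T_0$ contributes expected reward at most $(2/\kappa)c_2^\top y$. The remaining stages contribute at most $\Gamma c_2^\top y$. Using $T_0\le\eta\Gamma$, and (11) with $R'=R$, we obtain
$$V_2(y)\le(1+O(\eta))\,\kappa^{-\zeta}\,\Gamma\,\Psi(y). \tag{12}$$
Taking $\zeta$ and then $\eta$ small in (9) and (12) completes the proof. □

Suppose the weights $y_\varphi$ sum to one, and let $\mathrm{acc}(y)=\max_{\pi\in\Pi}\sum_\varphi y_\varphi\pi_\varphi$. This is the player's best chance of passing a test drawn from $y$. Convexity of $\pi\mapsto\kappa^\pi$ gives
$$\kappa^{\mathrm{acc}(y)}\le\Psi(y)\le1-(1-\kappa)\,\mathrm{acc}(y). \tag{13}$$
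The game can thus move the value of a unit of wealth across the whole interval $[\kappa,1]$ that the fee permits.

## 5 Optimality of the margin

We use the following form of the main theorem of Condon et al. [1]. For every language $\mathcal L$ in PSPACE there is a constant $d$ with this property. From a word $\omega$ one can compute, in polynomial time, a game depending only on $|\omega|$ and a list of tests of arity $d$. If $\omega\in\mathcal L$, some strategy passes a uniformly drawn test with probability at least $2/3$. Otherwise, no strategy passes with probability above $1/3$. (The game is their debate with a random opponent, and there is one test for each coin string of their verifier.)

We can replace $2/3$ and $1/3$ by $1-\gamma$ and $\gamma$, for any fixed $\gamma>0$. To do so, play a constant number of games in succession, draw an independent test for each, and take the majority. The bound $1/3$ holds conditionally on the earlier games and tests, so the Azuma–Hoeffding inequality applies. The arity remains constant and the list remains polynomial.

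A *configuration* consists of a rational portfolio $x$ of unit wealth in $n_0$ assets and positive rational returns $p^1,\dots,p^D$. As before, $y^i=p^i\circ x$. A *refinement* replaces each asset $a$ by a class of assets. Every member of the class has stage 2 return $p_a^i$ in scenario $i$, and the stage 1 holdings in the class total $x_a$. Averaging prices within each class shows that the price margin discards the same scenarios in a configuration and in all its refinements.

**Proposition 3** *Fix a configuration, rational vectors $c^0,c^1\in[\kappa,1]^{n_0}$, a tolerance $\varepsilon>0$ and a language $\mathcal L$ in PSPACE. From a word $\omega$ one can compute in polynomial time a market, a number $\Gamma>0$ and a stage 1 portfolio that refine the configuration. The market and $\Gamma$ depend only on $|\omega|$. In every scenario $i$, the stage 2 value is within a factor $1\pm\varepsilon$ of*
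$$\Gamma\,(c^1)^\top y^i\ \text{ if }\omega\in\mathcal L,\qquad \Gamma\,(c^0)^\top y^i\ \text{ if }\omega\notin\mathcal L.$$

*Proof* The complement of $\mathcal L$ is also in PSPACE. Concatenate the games for the two languages, each with error $\gamma$, and let $d$ be a common arity. Let $\mathcal F$ contain $n_0$ copies of every test of arity $d$ on this game. This list has polynomial length and depends only on $|\omega|$. Apply Proposition 2 with tolerance $\gamma$. The assets of the $a$th copy form class $a$, and we give them the stage 2 returns of the configuration.

Within each class, form four portfolios of unit wealth. The first averages $u_\varphi$ over the tests for the claim $\omega\in\mathcal L$. The second does the same for the claim $\omega\notin\mathcal L$. The third and fourth correspond to a test that always accepts and one that never accepts. Assign them the following nominal values.

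| | First | Second | Third | Fourth |
|---|---|---|---|---|
| $\omega\notin\mathcal L$ | $1$ | $\kappa$ | $\kappa$ | $1$ |
| $\omega\in\mathcal L$ | $\kappa$ | $1$ | $\kappa$ | $1$ |

The columns are the corners of $[\kappa,1]^2$. We can therefore divide $x_a$ among the four portfolios, in fixed rational proportions, so that a unit of class $a$ has nominal values $(c_a^0,c_a^1)$. The holdings in scenario $i$ then have nominal value $(c^0)^\top y^i$ or $(c^1)^\top y^i$, according to the case.

By (13), each of the $4n_0$ portfolios has $\Psi$ at least $\kappa^\gamma$ times its nominal value. Since $\Psi$ is superadditive and homogeneous, the same holds for their nonnegative combinations.

For the reverse bound, insert in (6) a strategy that passes the tests of the true claim with probability at least $1-\gamma$. The portfolios for that claim contribute at most $\kappa+\gamma$ per unit. Those for the test that always accepts contribute $\kappa$, and all others contribute at most $1$. Thus $\Psi$ is at most $1+\gamma/\kappa$ times the nominal value. Taking $\gamma$ small proves the result. □

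We call a rule *efficient* if, on each sequence of markets of polynomial size, it is computed from $x_{t-1}$ by Boolean circuits of polynomial size. The circuits may be tailored to the market with unlimited effort. This covers any polynomial-time rule that consults polynomially many stored cuts or inner approximation points, of polynomial bit length.

We say that the price margin keeps $j$ *strictly* if (5) holds with strict inequalities.

**Corollary 1** *Assume* PSPACE ⊄ P/poly. *Fix a configuration in which the price margin keeps $j$ strictly, a rational $c\in[\kappa,1]^{n_0}$ and $\varepsilon>0$. No efficient valid rule discards $j$ in every refinement whose stage 2 values are proportional to $(c^\top y^i)_{i=1}^D$ within a factor $1\pm\varepsilon$.*

*Proof* Let $c^0$ be a rational vector that satisfies (5) strictly, and let $c^1=c$. Apply Proposition 3 to a PSPACE-complete language, with a tolerance at most $\varepsilon$ and small enough to preserve the strict inequalities. If $\omega\notin\mathcal L$, then $j$ is in the tail and a valid rule keeps it. If $\omega\in\mathcal L$, the supposed rule discards it. The market depends only on $|\omega|$, so the rule's circuits decide $\mathcal L$. □

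The vector $c$ may be the one that places $j$ as far from the tail as the fee allows. Choosing the configuration as well gives the exact threshold.

**Corollary 2** *Assume* PSPACE ⊄ P/poly. *An efficient valid rule with resolution $\theta$ on all markets exists if and only if*
$$\theta\ge\left(\frac{1+f}{1-f}\right)^2.$$
*In particular, no efficiently computable approximation function satisfies Assumption 1 of [10] on all markets.*

*Proof* Proposition 1 gives existence. For the converse, let $1\le\theta<\kappa^{-2}$, and choose a rational $\nu$ with $\theta\kappa<\nu<1/\kappa$. Take $x=(1/2,1/2)$. Give $k$ scenarios the return $(1,\iota)$ and the others the return $(\iota,\nu)$, where $\iota>0$ is small. Put $c^0=(1,\kappa)$ and $c^1=(\kappa,1)$. Apply Proposition 3 to a PSPACE-complete language, with a small tolerance.

Scenarios of the same type have identical holdings. The value of the second type divided by that of the first is close to $\kappa\nu<1$ if $\omega\notin\mathcal L$, and close to $\nu/\kappa>\theta$ if $\omega\in\mathcal L$. In the first case the second type is in the tail and must be kept. In the second case, resolution $\theta$ requires that it be discarded. The rule therefore decides $\mathcal L$. □

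For rules that run in polynomial time without preprocessing, the same proofs need only P ≠ PSPACE.

The difficulty is already present in evaluating a fixed policy. Proposition 2 applies to $H_2$, which does not depend on the fee, so we may run the construction with $\kappa$ as small as we like. By (13), approximating the nested value of buy-and-hold within any constant factor is then PSPACE-hard.

For approximations made of cuts, we need no complexity hypothesis. A cut for the recourse value is an affine upper bound on $V_t$. Let $v$ be the maximum of $V_2$ over portfolios of unit wealth. By (1), any such portfolio can be traded into $\kappa$ times any other. Hence the single cut $v\,\mathbf 1^\top y$ lies between $V_2$ and $V_2/\kappa$.

**Proposition 4** *Fix $1\le\theta<1/\kappa$. There are a constant $C$ and, for every $N$, a market of size polynomial in $N$ with the following property. If a minimum of $M$ affine functions lies between $V_2$ and $\theta V_2$ on the portfolios of unit wealth, then $M\ge e^{N/8}/C$.*

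*Proof* Choose integers $d,C$ and a tolerance $\varepsilon$ such that
$$(1-\varepsilon)\,\kappa^{1/C+(7/8)^d}>\theta(1+\varepsilon)\kappa. \tag{14}$$
Apply Proposition 2 to a game with $N$ chosen variables, taking as tests the conjunctions of all $d$-tuples of literals. For $z\in\{\pm1\}^N$, let $u^z$ average the portfolios of the $N^d$ tests that accept $z$. Then $\Psi(u^z)=\kappa$. An assignment at Hamming distance $\Delta$ from $z$ passes a fraction $(1-\Delta/N)^d$ of these tests.

By Hoeffding's inequality, a ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. A greedy choice therefore gives a set $Z$ of at least $e^{N/8}$ points with pairwise distances above $N/4$. Any assignment is within distance $N/8$ of at most one of them. So if $\bar u$ averages $u^z$ over $C$ distinct points of $Z$, then $\mathrm{acc}(\bar u)\le1/C+(7/8)^d$.

Suppose one affine function attains the minimum at $C$ of the portfolios $u^z$, $z\in Z$. At their average $\bar u$, it is at most $\theta(1+\varepsilon)\Gamma\kappa$. By Proposition 2, (13) and (14), this is less than $V_2(\bar u)$, a contradiction. Each function thus attains the minimum at fewer than $C$ of these portfolios, and $M\ge|Z|/C$. □

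## 6 Conclusion

We have determined how far margin functions can be improved for asset allocation with proportional fees. The wealth margin can be narrowed by charging the fee only on the difference between portfolios, and narrowed again by using a common price vector. Unless PSPACE ⊆ P/poly, and apart from ties, efficient use of future returns cannot guarantee more when the market has many assets and stage-dependent distributions. Measured by worst-case resolution, the original margin of Kozmík and Morton is already optimal in this setting.

The constants in our markets are very large, and the results do not exclude better margins for particular instances. We do not know whether the same threshold holds for identically distributed or log-normal returns. It would also be useful to measure how much the price margin tightens the estimator $U^m$ in practice, and to seek a counterpart for hydro-thermal scheduling, where bounds on water values could take the place of the spread.
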